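\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\Real}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Fb}{\overline{\mathcal F}}
\newcommand{\G}{\mathcal G}
\newcommand{\Err}{\mathcal E}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{A sampling theorem for deep ReLU networks with bounded weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We determine how fast a ReLU network that interpolates noiseless data approaches its target when the only constraint is a bound on the product of the Frobenius norms of its layers. For $n$ random samples in dimension $d\ge2$ and arbitrary widths, the worst-case squared error is $n^{-\gamma}$ up to logarithmic factors. Here $\gamma=1+\frac2d$ for two layers, $\gamma=1+\frac{6}{d(d+1)}$ for three layers, and $\gamma=1+\frac{24}{d(d^2+d+6)}$ for any fixed depth from four on. No estimator and no prior choice of the sample points gives a better exponent. Thus, for $d\ge3$, the rate changes at depth three, changes again at depth four, and then stays the same. On the uniform grid the worst-case squared error is of order $n^{-3/d}$ at every depth, so random sampling is polynomially better for $d\ge2$. When both the dimension and the depth are at least three, we find the exponent in every $L^p$ norm.
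\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

A network with bounded weights cannot oscillate freely between its training points, however wide it is. Giryes \cite{Giryes} proposed to turn this fact into error bounds by means of sampling theory. In his setting the labels are exact values of a band-limited function, the network fits all $n$ of them, and the product of the norms of its weight matrices is bounded. For univariate networks of any depth he obtained a squared error of $O(n^{-3})$ with equispaced samples, and he conjectured the same for random ones. For two-layer networks in dimension $d$ he stated the rate $O(n^{-1-2/d})$ on a grid.

The question behind these results is how accurately a \textit{deep, multivariate} network with bounded weights is determined by $n$ of its values, and where these values should be taken. Width-independent generalization bounds give a squared error of about $1/n$. They do not tell us whether this is the true rate, whether the depth affects it, or whether regular samples are preferable to random ones.

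In this work we answer these questions for the ReLU activation and the Frobenius norm, which is the norm that weight decay controls. With random samples, the worst-case squared error of an interpolating network with $L$ layers is $n^{-\gamma}$ up to logarithmic factors. We have $\gamma=3$ for $d=1$, and for $d\ge2$
\begin{equation}\label{eq:gamma}
\gamma=\begin{cases}
1+\dfrac2d, & L=2,\\[2mm]
1+\dfrac{6}{d(d+1)}, & L=3,\\[3mm]
1+\dfrac{24}{d(d^2+d+6)}, & L\ge4.
\end{cases}
\end{equation}
This is also the minimax rate over all estimators and all sample locations chosen in advance. The three values agree for $d=2$ and are distinct for $d\ge3$. For example, for $d=3$ they are $5/3$, $3/2$ and $13/9$.

Our main contribution is the case $d,L\ge3$, where we prove matching upper and lower bounds in every $L^p$ norm (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The rate \eqref{eq:gamma} is not determined by a covering exponent alone. Depths three and four have the same $L^1$ rate, yet their squared errors differ. The squared error is governed by a lattice of small cones. The last hidden layer creates the cones, and the \textit{earlier} layers decide which of them are present. This is why the squared error stabilizes one layer later than the $L^1$ error.

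We also settle the comparison between the two sampling schemes of \cite{Giryes}. On the grid, the worst-case squared error has the exact order $n^{-3/d}$ (Theorem~\ref{thm:grid}). Hence the multivariate rate stated in \cite{Giryes} fails on the grid for $d\ge2$, although it is the right rate for two layers and random samples. For $d=1$ and random samples the exact order is $(\log n/n)^3$ (Theorem~\ref{thm:largep}). So the conjecture of \cite{Giryes} holds up to a logarithmic factor that cannot be removed.

\section{Related work}

The functions represented by two-layer networks with bounded weights were characterized in \cite{Savarese,Ongie}. Their approximation rates and metric entropy were studied in \cite{Bach,SiegelXu}, and the problem of recovering them from exact samples was raised in \cite{Binev}. For the closely related Fourier-analytic Barron class, Voigtlaender \cite{Voigtlaender} found the optimal $L^2$ rate $n^{-1/2-1/d}$, up to logarithms. The case $L=2$ of \eqref{eq:gamma} is the same rate, and we include its short proof only for comparison. Bounds for shallow minimum-norm interpolants in terms of the fill distance appear in \cite{LiShiZhou}.

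For deep networks, the Rademacher complexity bounds of \cite{Neyshabur,Golowich} and the optimistic rates of \cite{Srebro} give a squared error of $1/n$ up to logarithms. The associated function spaces are studied in \cite{OngieParhi,Nakhleh}. The work in \cite{Nakhleh} shows that depth has almost no effect when $d=1$. In higher dimensions, its entropy lower bound is the one inherited from two layers. A separation between depths two and three in the dependence of the sample complexity on $d$ was proved in \cite{Parkinson}. Sampling bounds for classes in which the number and size of the weights may grow appear in \cite{Grohs}. Here the dimension and the norm are fixed, and the widths are free.

Bonito et al.\ \cite{Bonito} recently determined, up to logarithms, the sampling numbers of classes of convex functions, and showed that tensor grids are suboptimal for them. Theorems~\ref{thm:grid} and~\ref{thm:largep} use only convexity in their upper bounds and should be viewed as counterparts of those results. Convexity alone does not give \eqref{eq:gamma} for $d\ge3$. The near-optimality of random points for Sobolev classes was shown in \cite{Krieg}.

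Our proofs adapt several known ideas. ReLU networks were written as differences of convex functions in \cite{Zhang}. Lemma~\ref{lem:sections} is related to cap coverings \cite{BaranyLarman} and to the use of polar volumes in \cite{Arya}. Lemma~\ref{lem:interp} uses Dudley's way of approximating convex bodies \cite{Dudley}. The covering bounds use Maurey's sampling argument \cite{Pisier}, its multiscale form for convex hulls \cite{Carl}, and repeated halving as in \cite{Matousek}.

\section{Networks and sampling preliminaries}

The input domain is $\Omega=[0,1]^d$. We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\phi}_p$ for the $L^p(\Omega)$ norm, and $|E|$ for the volume of a set. Constants $c,C>0$ depend only on $d$, $L$ and $p$, and $n$ is larger than such a constant. The symbols $\lesssim$ and $\gtrsim$ hide a factor $C(\log n)^C$.

{\bf Networks with bounded weights.} Let $\sigma(u)=\max(u,0)$. A network of depth $L$ is given by
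\[
z_0=x,\qquad z_\ell=\sigma(W_\ell z_{\ell-1}+b_\ell)\quad(1\le \ell<L),\qquad \phi(x)=W_Lz_{L-1}+b_L\in\Real .
\]
Let $\F_L(B)$ be the set of functions on $\Omega$ represented by such networks with $\prod_\ell\norm{W_\ell}_F\le B$. The widths are finite but arbitrary, and the biases are unrestricted. Put $\F_L=\F_L(1)$. We use four elementary facts.
\begin{itemize}
\item[(N1)] The class $\F_L(B)=B\F_L$ is symmetric and consists of $B$-Lipschitz functions. By homogeneity, a member of $\F_L$ has a representation with $\norm{W_\ell}_F\le1$ for all $\ell$.
\item[(N2)] If $\phi\in\F_L$, then $\sigma(\phi)\in\F_{L+1}$. Also $\phi=\sigma(\phi+b)-b\in\F_{L+1}$, with $b$ large.
\item[(N3)] Placing two networks side by side gives $\F_L+\F_L\subset\F_L(2^{L/2})$.
\item[(N4)] After rescaling each neuron, $\sum_ka_k\sigma(w_k\cdot z+b_k)$ is computed from $z$ by two layers whose Frobenius norms have product $\sum_k|a_k|\norm{w_k}$.
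\end{itemize}
Let $\Fb_L(B)$ be the set of functions that agree, on each finite subset of $\Omega$, with some member of $\F_L(B)$. These are the targets that can always be interpolated within the budget $B$. The inclusions and the Lipschitz bound above hold for $\Fb_L(B)$ too. By adding a fine grid to the finite set, we can make the matching network uniformly close to the given function.

{\bf Worst-case error.} For a finite set $X\subset\Omega$, define
\begin{equation}
\Err_{L,p}(X)=\sup\{\norm{\phi}_p:\ \phi\in\F_L,\ \phi=0\text{ on }X\}.
\end{equation}
The supremum over $\Fb_L=\Fb_L(1)$ is the same. Thus, if $\phi_n\in\F_L(B)$ interpolates $f\in\Fb_L(B)$ on $X$, then (N3) gives
\begin{equation}\label{eq:reduction}
\norm{f-\phi_n}_p\le2^{L/2}B\,\Err_{L,p}(X).
\end{equation}

{\bf Random sampling.} A random sample consists of $n$ independent points distributed uniformly in $\Omega$. Call $X$ an \emph{$\eta$-net} if it meets every ellipsoid that is contained in $\Omega$ and has volume at least $\eta$. Ellipsoids have finite VC dimension. By the $\varepsilon$-net theorem \cite{HausslerWelzl}, a random sample is therefore an $\eta$-net with $\eta=C\log n/n$, with probability at least $1-n^{-4}$. We also need the following form of the classical double sampling argument. The events to which we apply it are countable unions of projections of Borel sets, and so are Lebesgue measurable.

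\begin{lem}\label{lem:double}
Suppose that a set $E_\phi\subset\Omega$ is attached to each network $\phi$ in some class. Suppose also that for every $Z\subset\Omega$ with at most $2n$ points there is a family of at most $e^H$ subsets of $Z$ that contains, for each $\phi$, a set $T$ with
\[
E_\phi\cap Z\subset T\subset\{\phi\ne0\}.
\]
Then, with probability at least $1-n^{-4}$, every $\phi$ in the class that vanishes on a random sample has $|E_\phi|\le C(H+\log n)/n$.
\end{lem}

\emph{Proof.} Let $\varepsilon=C(H+\log n)/n$. Suppose that some $\phi$ vanishes on the sample and has $|E_\phi|>\varepsilon$. By Chebyshev's inequality, with probability at least $1/2$ an independent second sample has at least $\varepsilon n/2$ points in $E_\phi$. Let $Z$ be the union of the two samples. Some $T$ in its family then contains $\varepsilon n/2$ points of the second sample and none of the first. Exchange the $i$th points of the two samples with probability $1/2$, independently for each $i$. This preserves both $Z$ and the joint distribution. A fixed $T$ has the above property with probability at most $2^{-\varepsilon n/2}$. The failure probability is thus at most $2e^H2^{-\varepsilon n/2}\le n^{-4}$. \hfill$\Box$

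{\bf Exponents.} We use the numbers
\begin{equation}\label{eq:exponents}
s_2=\frac{d+3}{2},\qquad \alpha=\frac d{s_2},\qquad s_3=\frac d2+2-\alpha=\frac d2+\frac6{d+3},\qquad \beta=\frac d{s_3}.
\end{equation}
For $d\ge3$ we have $1\le\alpha<\beta<2$ and $2<s_3<s_2\le d$.

\section{The function space of bounded deep networks}

This section collects the properties of $\F_L$ that determine the error. We begin with smooth functions and with convexity. We then bound the covering numbers at every depth, and finally construct the patterns used in the lower bounds.

\subsection{Smooth functions}

The following lemma is a finite-width form of a known representation \cite{Bach,Ongie}. We need several functions to share one hidden layer.

\begin{lem}\label{lem:smooth}
(a) Let $U_1,\dots,U_M\in C_c^\infty(\Real^d)$, and let $Y\subset\Omega$ be finite. There is a layer $z=\sigma(Wx+b)$ with $\norm{W}_F\le1$ such that each $U_i$ agrees on $Y$ with a function $w_i\cdot z+c_i$, where $\norm{w_i}\le C\norm{U_i}_{H^{s_2}}$.

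(b) For a fixed $U\in C_c^\infty(\Real^d)$, all the functions $\lambda U((x-y)/\lambda)$ with $\lambda>0$ and $y\in\Real^d$ lie in $\Fb_2(C_U)$ for some $C_U<\infty$.
\end{lem}

\emph{Proof.} Fourier inversion in polar coordinates gives
\[
U(x)=\int_{S^{d-1}}G_\xi(\xi\cdot x)\,d\xi,\qquad G_\xi(u)=c_d\int_\Real\hat U(\rho\xi)|\rho|^{d-1}e^{\mathrm{i}\rho u}d\rho .
\]
By Taylor's formula at $-\sqrt d$, for $x\in\Omega$ we have
\begin{equation}\label{eq:ridge}
U(x)=a_0+a\cdot x+\int_{S^{d-1}}\int_{-\sqrt d}^{\sqrt d}G_\xi''(b)\,\sigma(\xi\cdot x-b)\,db\,d\xi ,
\end{equation}
where $\norm a\le\int\norm{G'_\xi}_\infty d\xi\le C\int\norm w|\hat U(w)|dw\le C\norm U_{H^{s_2}}$. Plancherel's identity gives $\iint|G_\xi''|^2\le C\norm U_{H^{s_2}}^2$.

Normalize $db\,d\xi$ to a probability measure. By Carath\'eodory's theorem, we can replace it by finitely many masses $\mu_k$ at points $(\xi_k,b_k)$, while preserving the integrals of any finite list of continuous functions. We preserve \eqref{eq:ridge} on $Y$, and the integral of $|G''_\xi|^2$, for every $U_i$. The neurons $\sigma(\sqrt{\mu_k}(\xi_k\cdot x-b_k))$ and $\sigma(x_j)=x_j$, divided by $\sqrt{d+1}$, then give (a).

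For (b), preserve the integral of $|G_\xi''|$ instead and use (N4). The rescaling leaves $\norm{G'_\xi}_\infty$ and $\norm{G''_\xi}_{L^1(\Real)}$ unchanged. The latter is bounded in $\xi$, since $\rho\mapsto|\rho|^{d+1}\hat U(\rho\xi)$ is bounded in $H^1(\Real)$. \hfill$\Box$

Fix $\zeta\in C_c^\infty((0,1)^d)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[\frac14,\frac34]^d$. For a cube $Q$ of side $\lambda$, let $\zeta_Q$ be its rescaled copy on $Q$. It equals one on the \emph{core} of $Q$, which is the concentric cube of side $\lambda/2$. By part (b),
\begin{equation}\label{eq:bump}
\lambda\zeta_Q\in\Fb_2(C),\qquad \norm{\lambda\zeta_Q}_p\ge c\lambda^{1+d/p}\qquad(Q\subset\Omega).
\end{equation}

\subsection{Convex structure}

For a continuous piecewise affine function $\psi$ on $\Real^d$, let $\nabla\psi(a)$ be the average of its gradient over a sufficiently small ball around $a$. This is linear in $\psi$, and it is a subgradient when $\psi$ is convex. Put
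\[
D_\psi(y,a)=\psi(y)-\psi(a)-\nabla\psi(a)\cdot(y-a).
\]
A \emph{residual} at $x$ is a functional $R\phi=\phi(x)-\sum_j\omega_j\phi(x_j)$, where $x,x_j\in\Omega$, $\sum_j\omega_j=1$ and $\sum_j\omega_jx_j=x$. It annihilates affine functions.

\begin{prop}\label{prop:dc}
Every $\phi\in\F_L$ is a difference of two convex, piecewise affine, $1$-Lipschitz functions on $\Real^d$. Moreover, given finitely many $\phi_k\in\F_L$ and weights $\mu_k\ge0$ with $\sum_k\mu_k\le1$, there is one such convex function $\psi$ for which every residual and every $a\in\Omega$ satisfy
\begin{equation}\label{eq:control}
\sum_k\mu_k|R\phi_k|\le2D_\psi(x,a)+2\sum_j|\omega_j|D_\psi(x_j,a).
\end{equation}
\end{prop}

\emph{Proof.} Say that a function has size $\kappa$ if it equals $u-w$, where $u$ and $w$ are convex, piecewise affine and $\kappa$-Lipschitz. Since $\sigma(u-w)=\max(u,w)-w$, the activation preserves size. An affine combination with coefficients $a_j$ of functions of sizes $\kappa_j$ has size $\sum_j|a_j|\kappa_j$. The sizes in the first layer are the row norms of $W_1$. By the Cauchy--Schwarz inequality, each further layer multiplies the Euclidean norm of the vector of sizes by at most $\norm{W_\ell}_F$. This proves the first claim.

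Write $\phi_k=u_k-w_k$ and take $\psi=\frac12\sum_k\mu_k(u_k+w_k)$. Then \eqref{eq:control} follows from $R\phi_k=R\,D_{\phi_k}(\cdot,a)$ and $|D_{\phi_k}|\le D_{u_k}+D_{w_k}$. \hfill$\Box$

The next lemma shows that around most points a convex function is nearly affine on a convex set of large volume. These sets may be very thin.

\begin{lem}\label{lem:sections}
Let $\psi$ be convex, piecewise affine and $1$-Lipschitz, and let $0<\delta\le1$. Put $S(x)=\{y\in\Omega:D_\psi(y,x)\le\delta\}$. Then, for every $\eta>0$,
\[
|\{x\in\Omega:|S(x)|\le\eta\}|\le C\eta^2\delta^{-d}.
\]
\end{lem}

\emph{Proof.} For $q\in\Real^d$, let $\psi_q(y)=\psi(y)-q\cdot y$ and $T_q=\{y\in\Omega:\psi_q(y)\le\min_\Omega\psi_q+\delta/2\}$. The set
\[
\Pi=\{(x,q):\ q\in[-2,2]^d,\ x\in T_q,\ |T_q|\le\eta\}
\]
has measure at most $4^d\eta$. By Fubini's theorem, it suffices to show that its section at $x$ has volume at least $c\delta^d/\eta$ whenever $|S(x)|\le\eta$.

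Fix such an $x$, and write $S=S(x)$ and $D=D_\psi(\cdot,x)$. Let $A$ be the set of vectors $a$ with $|a\cdot(y-x)|\le\delta/2$ for all $y\in S$. The convex set $S$ contains all points of $\Omega$ within distance $\delta/2$ of $x$. For each coordinate vector $\mathbf e_j$ it therefore contains one of the points $x\pm\frac\delta2\mathbf e_j$, so $A\subset[-1,1]^d$. By John's theorem, there is a centered ellipsoid $E$ with $|E|\le\eta$ and $S-x\subset2dE$. Hence $A$ contains $\frac\delta{4d}$ times the polar of $E$, and $|A|\ge c\delta^d/\eta$.

Take $a\in A$ and $q=\nabla\psi(x)+a$. If $y\in\Omega$ and $D(y)>\delta$, then convexity gives $x+\frac{\delta}{D(y)}(y-x)\in S$. Therefore, for every $y\in\Omega$,
\[
\psi_q(y)-\psi_q(x)=D(y)-a\cdot(y-x)\ge D(y)-\tfrac12\max\{\delta,D(y)\}.
\]
The right side is always at least $-\delta/2$, and it exceeds $\delta/2$ when $y\notin S$. Thus $x\in T_q\subset S$, which gives $(x,q)\in\Pi$. \hfill$\Box$

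We also use convexity to build interpolation operators that have a short description.

\begin{lem}\label{lem:interp}
Let $Z\subset\Omega$ have $N$ points, and let $0<h\le1$. There is a family of at most $\exp(Ch^{-d}\log(2N/h))$ linear maps $P:\Real^Z\to\Real^Z$ with the following properties. Each $P$ reads at most $Ch^{-d}$ values and has norm at most $d+1$ on $\ell^\infty$. For any $\phi_k,\mu_k$ as in Proposition~\ref{prop:dc}, some $P$ in the family satisfies, everywhere on $Z$,
\begin{equation}\label{eq:interp}
\max_k|\phi_k-P\phi_k|\le Ch,\qquad\sum_k\mu_k|\phi_k-P\phi_k|\le Ch^2 .
\end{equation}
\end{lem}

\emph{Proof.} Take $\psi$ from Proposition~\ref{prop:dc}, normalized by $\psi(0)=0$. The points $x+\nabla\psi(x)$, $x\in Z$, lie in a fixed bounded set. So we can select $Ch^{-d}$ anchors in $Z$ such that each $x\in Z$ has an anchor $a$ with $\norm{x-a+\nabla\psi(x)-\nabla\psi(a)}\le h$. Convexity gives
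\[
0\le D_\psi(x,a)\le(\nabla\psi(x)-\nabla\psi(a))\cdot(x-a).
\]
Expanding the squared norm, we get $\norm{x-a}\le h$ and $D_\psi(x,a)\le h^2$.

Round the tangent plane at each anchor to accuracy $h^2$ on $\Omega$. Among the anchors within distance $h$ of $x$, assign $x$ to the one whose rounded plane is highest at $x$. Ties are broken by a fixed rule. In the cell of an anchor $a$ we then have $\norm{x-a}\le h$ and $D_\psi(x,a)\le3h^2$. The partition is determined by the anchors and the rounded planes, which gives the stated count.

In each cell choose, by a fixed rule, points of the cell that span a simplex of maximal volume in its affine hull. By Cramer's rule, all points of the cell have barycentric coordinates in $[-1,1]$. Let $P$ be affine interpolation from these vertices on each cell. The first bound in \eqref{eq:interp} follows from the Lipschitz property, and the second from \eqref{eq:control}. \hfill$\Box$

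\subsection{Covering numbers at every depth}

To pass from one layer to the next, we cover many neurons at once. Let $\G_L(M)$ be the set of tuples $(g_1,\dots,g_M)$ of the form $g_i=w_i\cdot z_{L-1}+c_i$, with $\norm{w_i}\le1$ and $g_i(0)=0$. The hidden layers are \emph{shared} by all $i$ and satisfy $\norm{W_\ell}_F\le1$. For a fixed set $Z\subset\Omega$ of $N$ points, let $H_L(M,t)$ be the logarithm of the least number of arrays in $\Real^{M\times Z}$ that approximate all such tuples to within $t$ in every entry.

\begin{thm}\label{thm:cover}
Let $d\ge3$, $0<t\le1$ and $\Lambda=C_1\log(2MN/t)$, where $C_1$ is a large constant. Then
\[
H_2(M,t)\le\Lambda^CMt^{-\alpha},\qquad
H_L(M,t)\le\Lambda^C\big(Mt^{-\alpha}+M^{1-\beta/2}t^{-\beta}\big)\quad(L\ge3).
\]
\end{thm}

\emph{Proof.} We say that an object costs $H$ if it is selected from at most $e^H$ possibilities that do not depend on the network. Clearly $H_1(M,t)\le CM\log(2/t)$. Let $L\ge2$, and let $\rho_k$ be the row norms of $W_{L-1}$, so that $\sum_k\rho_k^2\le1$. We can write
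\begin{equation}\label{eq:neurons}
g_i=\sum_kw_{ik}\rho_k\phi_k,\qquad\phi_k=\sigma(q_k+b_k)-\sigma(b_k)\in\F_L ,
\end{equation}
where any $m$ of the functions $q_k$, with repetitions allowed, form a member of $\G_{L-1}(m)$. Since $|q_k|\le\sqrt d$ on $\Omega$, clipping $b_k$ to $[-\sqrt d,\sqrt d]$ does not change $\phi_k$ there. Hence an approximation of $m$ of the $\phi_k$ to within $3\tau$ costs $H_{L-1}(m,\tau)+Cm\log(2/\tau)$.

{\bf Reducing the width.} Sample neurons with probabilities $\mu_k=\frac12(\rho_k^2+\frac1M\sum_iw_{ik}^2)$ and give them the coefficients $v_{ik}=w_{ik}\rho_k/\mu_k$. Any remaining probability goes to a zero neuron with zero coefficients. Then $|v_{ik}|\le\sqrt M$ and $\sum_k\mu_kv_{ik}^2\le2$. Take $m_0$ samples, where $m_0$ is a power of two of order $M^2\log(2MN)/t^2$. By Hoeffding's inequality, some outcome satisfies, after relabeling and for all $i$,
\[
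\Big|g_i-\frac1{m_0}\sum_{k=1}^{m_0}v_{ik}\phi_k\Big|\le t\ \text{ on }Z,\qquad\frac1{m_0}\sum_{k=1}^{m_0}v_{ik}^2\le3 .
\]
We choose $C_1$ so that $\Lambda\ge4+\log_2m_0$. We now halve the width repeatedly and describe the part removed at each step. Fix $h\in[t,1]$, to be chosen at the end.

{\bf Approximating the residuals.} Suppose that the current functions are $G_i=\frac1m\sum_{k=1}^mv_{ik}\phi_k$, with $\frac1m\sum_kv_{ik}^2\le4$. For each $i$, take $P_i$ from Lemma~\ref{lem:interp} for the weights $v_{ik}^2/(4m)$, and put $r_{ik}=\phi_k-P_i\phi_k$. We construct $\tilde r_{ik}$ with $|\tilde r_{ik}|\le|r_{ik}|$ and
\begin{equation}\label{eq:variance}
\frac1m\sum_kv_{ik}^2(r_{ik}-\tilde r_{ik})^2\le Cmt^2\quad\text{on }Z.
\end{equation}
If $m\ge h^3/t^2$, then $\tilde r_{ik}=0$ works by \eqref{eq:interp}. Otherwise define $\tau_m\in[t,h]$ by
\begin{equation}\label{eq:tau}
\min\{\tau_m^2,\ \tau_mh^2\}=mt^2 ,
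\end{equation}
and take approximations $\tilde\phi_k$ to within $3\tau_m$. Then $\tilde\phi_k-P_i\tilde\phi_k$ is within $\tau'=3(d+2)\tau_m$ of $r_{ik}$. Let $\tilde r_{ik}$ be its soft thresholding at level $\tau'$. This value lies between $0$ and $r_{ik}$, and $|r_{ik}-\tilde r_{ik}|\le\min\{|r_{ik}|,2\tau'\}$. Now \eqref{eq:interp} and \eqref{eq:tau} give \eqref{eq:variance}.

{\bf Halving.} Let $m\ge2$. Call $v_{ik}$ large if $v_{ik}^2>m/\Lambda^4$. Each row has at most $4\Lambda^4$ large entries. Let $v'$ be $v$ with these entries set to zero. Draw independent random signs $\epsilon_1,\epsilon_3,\dots$, and put $\epsilon_{2j}=-\epsilon_{2j-1}$. Then
\[
G_i=\Delta_i+\frac2m\sum_{k:\,\epsilon_k=1}v'_{ik}\phi_k,\qquad
\Delta_i=\frac1m\sum_ku_{ik}\phi_k,\qquad u_{ik}=v_{ik}-v'_{ik}-\epsilon_kv'_{ik}.
\]
Consider the $M(N+1)$ vectors $((v'_{ik})^2)_k$ and $(v'_{ik}(r_{ik}-\tilde r_{ik})(x))_k$, $x\in Z$. They were all fixed before the signs were drawn. By Hoeffding's inequality, some choice of signs satisfies $|\sum_k\epsilon_ka_k|\le\sqrt\Lambda\norm a$ for each of these vectors $a$.

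The vectors of the first kind have norm at most $2m/\Lambda^2$. So the mean square of a row grows by at most $2\Lambda^{-3/2}\le1/\Lambda$ when we pass to the remaining $m/2$ neurons. It therefore stays at most $4$ through all the steps. The vectors of the second kind have norm at most $Cmt$ by \eqref{eq:variance}. Treating the large entries by \eqref{eq:variance} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:step}
\Big|\Delta_i-P_i\Delta_i-\frac1m\sum_ku_{ik}\tilde r_{ik}\Big|=\Big|\frac1m\sum_ku_{ik}(r_{ik}-\tilde r_{ik})\Big|\le C\Lambda^2t\quad\text{on }Z .
\end{equation}
When $m=1$ we stop and take $u=v$ and $\Delta_i=G_i$. Then \eqref{eq:step} follows directly from \eqref{eq:variance}.

{\bf Counting.} We have $|\Delta_i|\le2\sqrt d$ and $|u_{ik}|\le2\sqrt m$. The operators $P_i$, together with the values of $\Delta_i$ that they read, rounded to accuracy $t$, cost $C\Lambda Mh^{-d}$. If $m<h^3/t^2$, we also specify the $\tilde\phi_k$ and the $u_{ik}$ rounded to accuracy $t$. This costs $H_{L-1}(m,\tau_m)+C\Lambda Mm$. By \eqref{eq:step}, these data determine each $\Delta_i$ to within $C\Lambda^2t$. There are at most $\Lambda$ steps, so
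\begin{equation}\label{eq:recursion}
H_L(M,C\Lambda^3t)\le C\Lambda^2\Big(Mh^{-d}+\frac{Mh^3}{t^2}+\max_{1\le m<h^3/t^2}H_{L-1}(m,\tau_m)\Big).
\end{equation}

For $L=2$, the choice $h=t^{1/s_2}$ bounds the right side by $\Lambda^CMt^{-\alpha}$. For $L\ge3$ we use induction. Since $1\le\alpha\le2$, \eqref{eq:tau} gives $mt^2\le\tau_m^\alpha h^{4-2\alpha}$. It also gives $\tau_m\ge t\sqrt m$. As $\beta\ge1$, it follows that
\[
m\tau_m^{-\alpha}+m^{1-\beta/2}\tau_m^{-\beta}\le\frac{h^{4-2\alpha}}{t^2}+m^{1-\beta}t^{-\beta}\le\frac{h^{4-2\alpha}}{t^2}+t^{-\beta}.
\]
Take $h=\min\{t^{1/s_2},(Mt^2)^{1/(2s_3)}\}$. By \eqref{eq:exponents}, both $Mh^3/t^2$ and $h^{4-2\alpha}/t^2$ are at most $Mh^{-d}$, and
\[
Mh^{-d}\le Mt^{-\alpha}+M^{1-\beta/2}t^{-\beta}.
\]
Also $t^{-\beta}\le M^{1-\beta/2}t^{-\beta}$. Thus the right side of \eqref{eq:recursion} has the claimed size. Finally, replace $t$ by $t/(C'\Lambda^3)$ with $C'$ large. This changes only the power of $\Lambda$. \hfill$\Box$

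For three layers we will need a covering that is accurate only where the covered quantity is small.

\begin{lem}\label{lem:relative}
Let $1\le\alpha\le2$, $A\ge1$ and $0<t\le\delta\le1$. Suppose that $\mathcal A\subset[0,1]^N$ can be covered in $\ell^\infty$ at cost $A\tau^{-\alpha}$ for every accuracy $\tau\in[t/8,1]$. Put $\Lambda=\log(4N/t)$. Then, at cost $CA\Lambda^4\delta^{2-\alpha}/t^2$, one can specify for each $F$ in the convex hull of $\mathcal A$ a vector $\tilde F$ with
\[
|F-\tilde F|\le t(1+F/\delta)\quad\text{in every coordinate.}
\]
\end{lem}

\emph{Proof.} Put $\tau_j=2^{-j}$, and choose $J$ with $t/4<\tau_J\le t/2$. For $a\in\mathcal A$ and $1\le j\le J$, take a center within $\tau_j/2$ of $a$, subtract $\tau_j/2$, and keep the positive part. The result $a^{(j)}$ satisfies $0\le a^{(j)}\le a\le a^{(j)}+\tau_j$. Put $a^{(0)}=0$. The increment $\Delta_j=a^{(j)}-a^{(j-1)}$ costs $CA\tau_j^{-\alpha}$ and obeys $|\Delta_j|\le\min\{a,2\tau_j\}$.

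Write $F=\mathbb Ea$ for a random $a\in\mathcal A$, and let $V_j=\min\{\tau_j^2,\tau_j\delta\}$. Then
\[
\mathbb E\Delta_j^2\le4V_j(1+F/\delta),\qquad \tau_jt/4\le V_j\le\tau_j^\alpha\delta^{2-\alpha}.
\]
By Bernstein's inequality, some average of $m_j=\lceil C\Lambda^3V_j/t^2\rceil$ samples of $\Delta_j$ is within $\frac t{2J}(1+F/\delta)$ of $\mathbb E\Delta_j$ in every coordinate. Let $\tilde F$ be the sum of these averages. It has the required accuracy, and its cost is $\sum_jCm_jA\tau_j^{-\alpha}\le CA\Lambda^4\delta^{2-\alpha}/t^2$. \hfill$\Box$

\subsection{Patterns represented by two and three layers}

Let $\lambda$ be a small negative power of two, and divide $\Omega$ into $\lambda^{-d}$ cells of side $\lambda$. The next lemma shows that $\ell$ layers can write a typical pattern of amplitude about $\lambda^{s_\ell}$ on a fixed fraction of the cells.

\begin{lem}\label{lem:pattern}
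Let $d\ge3$, $\ell\in\{2,3\}$ and $\Lambda=\log(1/\lambda)$. There are a set of $(2\lambda)^{-d}$ cells, called active, a number $A\in[c\lambda^{s_\ell},\lambda^{s_\ell}]$, and an orthogonal map $a\mapsto\hat a$ on vectors indexed by the cells, with the following property. To each $a$ supported on the active cells there corresponds a function $F_a$, linear in $a$, such that
\begin{itemize}
\item[(i)] $F_a=Aa_Q$ on the core of every cell $Q$;
\item[(ii)] if $\norm{\hat a}_\infty\le1/2$, then $F_a\in\Fb_\ell(C\Lambda^2)$ and $F_a$ is $C\Lambda\lambda$-Lipschitz.
\end{itemize}
\end{lem}

\emph{Proof.} Suppose that a smooth function is supported in $\Omega$ and that its derivatives of each order $j$ are $O(\lambda^{-j})$. Interpolation between integer orders shows that its $H^{s_2}$ norm is $O(\lambda^{-s_2})$. For $\ell=2$ we may therefore take any active set, $\hat a=a$ and $F_a=\lambda^{s_2}\sum_Qa_Q\zeta_Q$, and apply Lemma~\ref{lem:smooth}(a).

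Let $\ell=3$. Group the cells into blocks of side $\lambda'$, where $\lambda'$ is the power of two in $[\lambda^{2/s_2},2\lambda^{2/s_2})$. A block has $M=(\lambda'/\lambda)^d=2^J$ cells, with $J\le C\Lambda$. The active cells are those contained in the core of their block. Index a cell by its block $I$ and by the binary digits $\nu\in\{0,1\}^J$ of its position in $I$.

Each digit depends on one coordinate of $x$. Keep its values on the middle halves of the intervals of length $\lambda$, and interpolate linearly in between. This gives functions $\chi_1,\dots,\chi_J:\Omega\to[0,1]$ that equal the digits on the core of each cell. Each has $O(1/\lambda)$ knots and slopes at most $2/\lambda$ in modulus, so $\chi_j\in\F_2(C\lambda^{-2})$. For $k\in\{0,1\}^J$, put
\[
\hat a_{I,k}=M^{-1/2}\sum_\nu(-1)^{k\cdot\nu}a_{I,\nu},\qquad U_k=\sum_I\hat a_{I,k}\zeta_I,\qquad y_k=\pi\sum_jk_j\chi_j ,
\]
and define
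\begin{equation}\label{eq:walsh}
F_a=\frac{\lambda^2}M\sum_kU_k\cos y_k .
\end{equation}
On the core of the cell $(I,\nu)$ we have $\cos y_k=(-1)^{k\cdot\nu}$. Inverting the Walsh transform gives (i) with $A=\lambda^2M^{-1/2}$, which lies in $[2^{-d/2}\lambda^{s_3},\lambda^{s_3}]$ by \eqref{eq:exponents}.

Assume now that $\norm{\hat a}_\infty\le1/2$. Differentiating \eqref{eq:walsh} gives the Lipschitz bound. The functions $u_k=\arcsin U_k$ satisfy $\norm{u_k}_{H^{s_2}}\le C(\lambda')^{-s_2}\le C\lambda^{-2}$, and
\[
2U_k\cos y_k=\sin(y_k+u_k)-\sin(y_k-u_k).
\]
Fix a finite set $Y\subset\Omega$. Combine the layer that Lemma~\ref{lem:smooth}(a) provides for all the $u_k$ with the $J$ hidden layers of the $\chi_j$, each of norm at most one. The resulting first layer has norm at most $\sqrt{J+1}$. On $Y$, each $y_k\pm u_k$ is an affine function of this layer, with a weight vector of norm at most $C\sqrt J\lambda^{-2}$.

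These functions take finitely many values on $Y$, all in $[-1,\pi J+1]$. The piecewise linear interpolant of the sine at those values is a constant plus a combination of shifted ReLUs, whose coefficients have absolute sum at most $CJ$. By (N4), $F_a$ agrees on $Y$ with a three-layer network whose product of norms is at most
\[
\sqrt{J+1}\cdot\lambda^2\cdot CJ\cdot C\sqrt J\lambda^{-2}\le C\Lambda^2 .
\]
This proves (ii). \hfill$\Box$

\section{Sharp sampling error bounds}

We treat uniform samples first and random samples next. We then show that no other choice of points or estimator improves the exponents.

\subsection{Network error with uniform samples}

\begin{thm}\label{thm:grid}
Let $d\ge1$, $L\ge2$, $1\le p\le\infty$ and $X=\{0,\frac1m,\dots,1\}^d$. Then
\[
c\,m^{-1-1/p}\le\Err_{L,p}(X)\le C\,m^{-1-1/p}.
\]
In particular, the worst-case squared $L^2$ error is of order $n^{-3/d}$.
\end{thm}

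\emph{Proof.} The ridge $\sigma(x_1)-2\sigma(x_1-\frac1{2m})+\sigma(x_1-\frac1m)$ belongs to $\F_2(4)$ and vanishes on $X$. This gives the lower bound.

Let $I_j$ be piecewise linear interpolation in the $j$th variable. For a univariate convex $1$-Lipschitz function, the interpolation error on an interval is at most its length times the increase of the slope on it. The $L^1$ error is thus at most $2/m^2$. The operator $I_j$ preserves convexity and the Lipschitz bound in each of the other variables. Telescoping and Proposition~\ref{prop:dc} give $\norm{\phi-I_1\cdots I_d\phi}_1\le4d/m^2$ for $\phi\in\F_L$. If $\phi$ vanishes on $X$, then $\norm\phi_1\le4d/m^2$ and $\norm\phi_\infty\le\sqrt d/m$. The upper bound follows from H\"older's inequality. \hfill$\Box$

The ridge interpolates the zero function, which is band-limited, and the same construction works on every equispaced grid. So the bound $O(n^{-1-2/d})$ of \cite[Theorem~8]{Giryes} cannot hold for all interpolants with bounded weights when $d\ge2$. Its proof uses a decay of order $\norm k^{-d-1}$ for the Fourier coefficients. Those of a piecewise linear ridge decay only like $\norm k^{-2}$ along its direction.

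\subsection{Network error with random samples for $p\ge d$}

Unlike a grid, a random sample also meets thin convex sets. A \emph{stencil} at $x$ is a residual whose nodes $x_0,\dots,x_d$ are affinely independent points of $X$, and whose coefficients satisfy $\sum_j|\omega_j|\le C_0$. The constant $C_0=C_0(d)\ge1$ is fixed in the next proof.

\begin{lem}\label{lem:stencil}
Let $X$ be an $\eta$-net, let $\phi_k,\mu_k$ be as in Proposition~\ref{prop:dc}, and let $0<\delta\le1$. Outside a set of volume $C\eta^2\delta^{-d}$, every $x\in\Omega$ has a stencil $R$ with $\sum_k\mu_k|R\phi_k|\le\delta$.
\end{lem}

\emph{Proof.} Let $S\subset\Omega$ be a convex body with $x\in S$ and $|S|\ge(8d^2)^d\eta$. By John's theorem, there are affine coordinates in which $S$ contains the unit ball and lies in the concentric ball of radius $d$. The balls of radius $1/(8d)$ around $0,\frac12\mathbf e_1,\dots,\frac12\mathbf e_d$ correspond to ellipsoids of volume at least $\eta$. They therefore contain points $x_0,\dots,x_d$ of $X$. The matrix with columns $x_j-x_0$ is within $1/4$ of half the identity in operator norm. Hence the barycentric coordinates of $x$ have absolute sum at most some $C_0(d)$, and we obtain a stencil at $x$ with nodes in $S$.

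Take $\psi$ from Proposition~\ref{prop:dc}, and let $S=\{y\in\Omega:D_\psi(y,x)\le\delta/(2C_0)\}$. By Lemma~\ref{lem:sections}, $S$ is large enough for all $x$ outside a set of the stated volume. Now apply \eqref{eq:control} with $a=x$. \hfill$\Box$

\begin{thm}\label{thm:largep}
Let $d\ge1$ and $L\ge2$. With probability at least $1-n^{-3}$, a random sample satisfies $\Err_{L,d}(X)\lesssim n^{-2/d}$ and
\[
c\Big(\frac{\log n}n\Big)^{\frac1d+\frac1p}\le\Err_{L,p}(X)\le C\Big(\frac{\log n}n\Big)^{\frac1d+\frac1p}\qquad(d<p\le\infty).
\]
The constants do not depend on $L$.
\end{thm}

\emph{Proof.} Suppose that $X$ is an $\eta$-net with $\eta=C\log n/n$, and let $\phi\in\F_L$ vanish on $X$. Every point of $\Omega$ is within $C\eta^{1/d}$ of $X$. Also $R\phi=\phi(x)$ for every stencil at $x$. The Lipschitz property and Lemma~\ref{lem:stencil}, applied to $\phi$ alone, give
\begin{equation}\label{eq:tail}
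\norm\phi_\infty\le C\eta^{1/d},\qquad|\{|\phi|>t\}|\le C\eta^2t^{-d}.
\end{equation}
Integrating over $t$ yields $\norm\phi_p^p\le C\eta^{1+p/d}$ for $d<p<\infty$, and $\norm\phi_d^d\le C\eta^2\log(1/\eta)$.

For the lower bound, divide $\Omega$ into $m$ equal cubes, where $4n/\log n\le m\le Cn/\log n$. Each cube is empty with probability at least $n^{-1/2}$. Occupancy numbers are negatively associated, so the probability that no cube is empty is at most $\exp(-mn^{-1/2})$. Apply \eqref{eq:bump} in an empty cube. \hfill$\Box$

This determines the squared error in dimensions one and two. For $d=1$ it is of order $(\log n/n)^3$, which is the correct worst-case form of \cite[Conjecture~6]{Giryes}.

\subsection{Network error with random samples in higher dimensions}

For $d,L\ge3$, put $\ell=\min\{L-1,3\}$ and
\begin{equation}\label{eq:e}
\theta=\frac1{s_\ell-1}\in(0,1),\qquad
e_L(p)=\min\Big\{1+\frac dp,\ \ 1+\theta+(1-\theta)\frac dp,\ \ s_3\Big\}.
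\end{equation}
From now on we write $h=n^{-1/d}$.

\begin{thm}\label{thm:upper}
Let $d,L\ge3$ and $1\le p\le\infty$. With probability at least $1-n^{-3}$, a random sample satisfies
\[
\Err_{L,p}(X)\lesssim n^{-e_L(p)/d}.
\]
With the same probability, $\Err_{2,2}(X)\lesssim n^{-1/2-1/d}$.
\end{thm}

\emph{Proof.} The case $p=\infty$ is in Theorem~\ref{thm:largep}, so let $p<\infty$. Split the sample into two halves $X'$ and $X''$. Condition on $X'$, and assume that it is an $\eta$-net with $\eta=C\log n/n$. All stencils below have their nodes in $X'$. We apply Lemma~\ref{lem:double} to the sample $X''$ and to the networks that vanish on $X'$.

Let $V(t)$ be the supremum of $n\,|\{|\phi|>t\}|$ over all $\phi\in\F_L$ that vanish on $X$. We claim that, for $1/n\le t\le\delta\le1$,
\begin{align}
V(t)&\lesssim\min\{(h/t)^d,\ t^{-\beta}\}&&\text{for every }L,\label{eq:V1}\\
V(t)&\lesssim(h/\delta)^d+\delta^{2-\alpha}/t^2&&\text{for }L=3,\label{eq:V2}\\
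V(t)&\lesssim1+h^2/t^2&&\text{for }L=2.\label{eq:V3}
\end{align}
It suffices to consider dyadic $t$ and $\delta$. This requires $O(\log^2n)$ applications of Lemma~\ref{lem:double}, so the total failure probability is below $n^{-3}$.

{\bf Any depth.} The first bound in \eqref{eq:V1} is \eqref{eq:tail}. For the second, a network that vanishes on $X'$ has $|\phi(0)|\le\sqrt d$. Given $Z$, Theorem~\ref{thm:cover} with $M=1$ therefore provides an approximation $\tilde\phi$ to within $t/3$ at cost $\lesssim t^{-\beta}$. Use Lemma~\ref{lem:double} with $E_\phi=\{|\phi|>t\}$ and $T=\{x\in Z:|\tilde\phi(x)|>t/2\}$.

{\bf Three layers.} By \eqref{eq:neurons}, up to an additive constant we have $\phi=\sum_k\mu_k\phi_k$. Here $\mu_k\ge0$, $\sum_k\mu_k\le1$, and $\phi_k=\pm\sigma(q_k+b_k)$ with $q_k\in\G_2(1)$ and $|b_k|\le\sqrt d$. For a stencil $R$, put
\[
F_\pm(R)=\sum_k\mu_k\,\sigma(\pm R\phi_k),\qquad F=F_++F_- .
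\]
Then $R\phi=F_+(R)-F_-(R)$ and $F(R)=\sum_k\mu_k|R\phi_k|$. Let $E_\phi$ be the set of points $x$ that have $|\phi(x)|>t$ and possess a stencil with $F(R)\le\delta$. By Lemma~\ref{lem:stencil}, the rest of $\{|\phi|>t\}$ has volume $\lesssim(h/\delta)^d/n$.

The suitable stencil depends on $\phi$. To avoid the cost of describing it, we approximate $F_\pm$ on all stencils at once. Given $Z$, there are at most $2n^{d+2}$ stencils at its points, and each satisfies $|R\phi_k|\le C_0\sqrt d$. Consider the vectors $(\sigma(\pm R\phi_k))_{R,\pm}$ as $\phi_k$ ranges over all functions of the above form. They include the zero vector. By the bound on $H_2(1,\cdot)$, they can be covered to accuracy $\tau\ge c/n$ at cost $\lesssim\tau^{-\alpha}$. After division by $C_0\sqrt d$, Lemma~\ref{lem:relative} applies. At cost $\lesssim\delta^{2-\alpha}/t^2$, it gives vectors $\tilde F_\pm$ with
\begin{equation}\label{eq:relerr}
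|F_+-\tilde F_+|+|F_--\tilde F_-|\le\frac t{20}\Big(2+\frac F\delta\Big)\quad\text{for all these stencils.}
\end{equation}
Let $T$ be the set of points of $Z$ that have a stencil with
\[
\tilde F_++\tilde F_-\le2\delta\qquad\text{and}\qquad|\tilde F_+-\tilde F_-|>t/2 .
\]
Recall that $R\phi=\phi(x)$ for every stencil at $x$. If $F\le\delta$, the error in \eqref{eq:relerr} is at most $3t/20$, and so $E_\phi\cap Z\subset T$. Conversely, if $\tilde F_++\tilde F_-\le2\delta$, then \eqref{eq:relerr} and $t\le\delta$ force $F\le3\delta$. The error is then at most $t/4$, so $\phi\ne0$ on $T$. Lemma~\ref{lem:double} now gives \eqref{eq:V2}.

{\bf Two layers.} We have the same expansion, with linear functions $q_k$. If $x'$ is a point of $X'$ nearest to $x$, then $\phi(x)=\sum_k\mu_k(\phi_k(x)-\phi_k(x'))$, and each difference is $\lesssim h$ in modulus. By Hoeffding's inequality, an average of $\lesssim1+h^2/t^2$ such differences, with rounded parameters, approximates $\phi$ on $Z$ to within $t/3$. Each of them costs $O(\log n)$. As before, Lemma~\ref{lem:double} gives \eqref{eq:V3}.

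{\bf Integration.} Since $\norm\phi_\infty\lesssim h$, for any $t_*\in[1/n,h]$ we have
\begin{equation}\label{eq:layercake}
\Err_{L,p}(X)^p\lesssim t_*^p+\frac1n\sup_{t_*\le t\le h}t^pV(t).
\end{equation}
For $L=p=2$, take $t_*=1/n$ and use \eqref{eq:V3} to get $h^2/n$.

For $L\ge3$, put $t_0=h$, $t_1=h^{1+\theta}$ and $t_*=t_2=h^{s_3}$. Note that $1+\theta=s_\ell\theta$. We show that, up to logarithmic factors, $V$ is bounded by a function that is a monomial in $t$ on each of $[t_2,t_1]$ and $[t_1,t_0]$, and that has the values
\begin{equation}\label{eq:corners}
1\ \text{ at }t_0,\qquad h^{-d\theta}\ \text{ at }t_1,\qquad h^{-d}\ \text{ at }t_2 .
\end{equation}
On $[t_1,t_0]$ we use $(h/t)^d$. On $[t_2,t_1]$ we use $t^{-\beta}$ if $L\ge4$. If $L=3$, we use \eqref{eq:V2} there with $\delta=(h^dt^2)^{1/(d+2-\alpha)}$, which makes its two terms equal. This $\delta$ equals $t_1$ at $t=t_1$, because $\alpha(1+\theta)=d\theta$. It equals $h^2$ at $t=t_2$, by \eqref{eq:exponents}. Hence $t\le\delta\le1$ on the whole interval, and $(h/\delta)^d$ has the values in \eqref{eq:corners}.

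A monomial is largest at an endpoint of an interval. So \eqref{eq:layercake} gives
\[
\Err_{L,p}(X)^p\lesssim h^{p+d}+h^{p(1+\theta)+d(1-\theta)}+h^{ps_3},
\]
which is the claim. \hfill$\Box$

\subsection{Lower bounds for arbitrary samples}

Each term in \eqref{eq:e} comes from its own construction: a single bump, a lattice of cones, and a pattern that fills the domain.

\begin{thm}\label{thm:lower}
Let $d\ge1$, $L\ge2$ and $1\le p\le\infty$. Put $e=e_L(p)$ if $d,L\ge3$, and $e=1+d/p$ otherwise. Every set $X$ of $n$ points satisfies
\[
\Err_{L,p}(X)\gtrsim n^{-e/d}.
\]
Moreover, let the points be chosen, deterministically or at random, independently of the target. Then every estimator $\hat f$ based on the exact values at these points satisfies $\sup_{f\in\Fb_L}\mathbb E\Vert f-\hat f\Vert_p\gtrsim n^{-e/d}$.
\end{thm}

\emph{Proof.} In each of three cases we construct a random function $\Phi\in\Fb_L(B)$, with $B\lesssim1$, whose law does not depend on $X$. For each $X$ we couple it with a function $\Phi'$ of the same law so that, with probability at least $1/2$,
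\begin{equation}\label{eq:couple}
\Phi=\Phi'\text{ on }X\qquad\text{and}\qquad\norm{\Phi-\Phi'}_p\ge\varepsilon .
\end{equation}
By (N3), this gives $\Err_{L,p}(X)\gtrsim\varepsilon$. An estimator cannot distinguish the two functions on this event. By the triangle inequality, its mean error for the target $\Phi/B$ is at least $\varepsilon/(4B)$, for every $X$. It remains to achieve $\varepsilon\gtrsim h^{e}$.

{\bf A single bump.} Divide $\Omega$ into at least $2n$ equal cubes of side $\lambda\ge ch$. Let $\Phi=\pm\lambda\zeta_Q$, with a random cube $Q$ and a random sign, and let $\Phi'=-\Phi$. The interior of $Q$ misses $X$ with probability at least $1/2$. By \eqref{eq:bump}, we get $\varepsilon\ge ch^{1+d/p}$.

From now on $d,L\ge3$. In both remaining cases we use Lemma~\ref{lem:pattern} with $a=g/(C\sqrt\Lambda)$, where $g$ is a standard Gaussian vector on the active cells. All coordinates of $g$ and $\hat g$ have variance at most one. If $C$ is large, then $\norm a_\infty,\norm{\hat a}_\infty\le1/2$ with probability $1-o(1)$. When this fails we set $\Phi=0$. We build $\Phi'$ in the same way from a reflected vector $g'$.

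{\bf A pattern that fills the domain.} Use the three-layer case of the lemma, with $\lambda$ of order $h$ and at least $2n$ active cells. Let $\Phi=F_a$. The vectors $a$ for which $F_a$ vanishes on $X$ form a subspace of dimension at least $n$. Obtain $g'$ by changing the sign of the component of $g$ in this subspace. With probability $1-o(1)$, we have $\Phi=\Phi'$ on $X$, $\norm{g-g'}^2\ge n$ and $\norm{a-a'}_\infty\le1$. Then $\sum_Q|a_Q-a'_Q|\ge\norm{a-a'}^2\gtrsim n$. By property (i),
\[
\norm{\Phi-\Phi'}_p\ge\norm{\Phi-\Phi'}_1\gtrsim A\lambda^dn\gtrsim h^{s_3}.
\]

{\bf A lattice of cones.} Use the lemma with $\ell=\min\{L-1,3\}$. Put $r=h/32$, and let $\lambda$ be the largest power of two with $\lambda^{s_\ell-1}\le r$. Then $\lambda$ is of order $h^\theta$, and $r\le\lambda/8$ because $\theta<1$. Draw $y$ uniformly from $[-\lambda/8,\lambda/8]^d$, independently of $g$. Let $z_Q$ be the center of the cell $Q$ shifted by $y$. The ball $O_Q$ of radius $r$ around $z_Q$ lies in the core of $Q$. Define
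\[
\Gamma(x)=\sum_{j=1}^d\operatorname{dist}\big(x_j,\ y_j+\tfrac\lambda2+\lambda\mathbb Z\big).
\]
Then $\Gamma\in\F_2(C/\lambda)$, and $\frac12\norm{x-z_Q}\le\Gamma(x)\le\sqrt d\norm{x-z_Q}$ on $Q$. Let $\kappa=C\Lambda\lambda\ge\lambda$ be the Lipschitz bound in (ii). By (N2) and (N3),
\[
\Phi=\sigma(F_a-4\kappa\Gamma)\in\Fb_{\ell+1}(C\Lambda^2)\subset\Fb_L(C\Lambda^2).
\]
On $Q$ we have $F_a-4\kappa\Gamma\le Aa_Q-\kappa\norm{x-z_Q}$, while $A\le\lambda^{s_\ell}\le\kappa r$. So $\Phi$ vanishes on $Q\setminus O_Q$. On $O_Q$ it equals $\sigma(Aa_Q-4\kappa\Gamma)$, which involves no coordinate of $a$ other than $a_Q$.

Call an active cell free if $O_Q$ misses $X$. A given sample point lies in one of the balls with probability at most $(8r/\lambda)^d=(4\lambda)^{-d}/n$. The expected number of active cells that are not free is thus at most $(4\lambda)^{-d}$, which is at most one eighth of the number of active cells. With probability at least $3/4$, at least half of the active cells are free.

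Obtain $g'$ by changing the signs of $g$ on the free cells, and keep the same $y$. Then $\Phi=\Phi'$ on $X$, except on an event of probability $o(1)$. In a free cell,
\[
|\Phi-\Phi'|=\sigma(A|a_Q|-4\kappa\Gamma)\quad\text{on }O_Q .
\]
If $|g_Q|\ge1$, this is $\gtrsim\lambda h$ on a ball of radius $\gtrsim h$. When at least half of the active cells are free, at least a quarter of the free cells have $|g_Q|\ge1$ with probability $1-o(1)$. Hence \eqref{eq:couple} holds with
\[
\varepsilon\gtrsim\lambda h\,(h/\lambda)^{d/p}\gtrsim h^{1+\theta+(1-\theta)d/p}.
\]
The best of the three constructions gives $\varepsilon\gtrsim h^{e_L(p)}$. \hfill$\Box$

\subsection{The squared error and band-limited targets}

We now return to the setting of \cite{Giryes}.

\begin{cor}\label{cor:main}
Let $d\ge1$ and $L\ge2$. Let $\gamma=3$ if $d=1$, and let $\gamma$ be given by \eqref{eq:gamma} otherwise.
\begin{itemize}
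\item[(a)] With probability at least $1-n^{-3}$ over a random sample, every $f\in\Fb_L(B)$ and every $\phi_n\in\F_L(B)$ that interpolates it satisfy $\norm{f-\phi_n}_2^2\lesssim B^2n^{-\gamma}$.
\item[(b)] For every $f\in\Fb_L(2^{-L/2}B)$ and every set of $n$ points, some interpolating network $\phi_n\in\F_L(B)$ has $\norm{f-\phi_n}_2^2\gtrsim B^2n^{-\gamma}$.
\item[(c)] The minimax mean squared error over $\Fb_L(B)$, among all estimators and all sample locations chosen independently of the target, is $B^2n^{-\gamma}$ up to logarithmic factors.
\end{itemize}
A real $1$-periodic trigonometric polynomial $f$ of degree $K\ge1$ satisfies the assumptions of (a) and (b) whenever $B\ge CK^{(d+3)/2}\norm f_2$.
\end{cor}

\emph{Proof.} For $d,L\ge3$ and $p=2$, the middle term in \eqref{eq:e} equals
\[
\frac d2+\frac3{d+1}\quad(L=3),\qquad\frac d2+\frac{12}{d^2+d+6}\quad(L\ge4).
\]
It is the smallest of the three terms, so $2e_L(2)/d=\gamma$. In all other cases $\gamma=1+2/d$. Part (a) follows from \eqref{eq:reduction} and Theorems~\ref{thm:largep} and~\ref{thm:upper}.

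For (b), Theorem~\ref{thm:lower} gives $\phi\in\F_L$ that vanishes on $X$ and has $\norm\phi_2^2\gtrsim n^{-\gamma}$. By (N3), $f+2^{-L/2}B\phi\in\Fb_L(B)$. Take a network that matches this function on $X$ and on a sufficiently fine grid. Part (c) follows from Theorem~\ref{thm:lower} and from (a), since an interpolant in $\F_L(B)$ always has error at most $CB$. For the last claim, multiply $f$ by a fixed smooth cutoff that equals one on $\Omega$, and apply Lemma~\ref{lem:smooth}(a). \hfill$\Box$

The weight bound need not be imposed explicitly. A target in $\Fb_L(B)$ has interpolants with $\sum_\ell\norm{W_\ell}_F^2\le LB^{2/L}$. Consider any interpolant whose weight decay penalty is within a constant factor of the infimum over all widths. By the inequality of arithmetic and geometric means, it lies in $\F_L(CB)$, and so it obeys the bound in (a).

\section{Conclusion}

We have found the worst-case squared interpolation error of ReLU networks with bounded Frobenius norms, up to logarithmic factors, for every dimension and every fixed depth. With random samples it is polynomially smaller than $1/n$, and every interpolant within the norm budget attains the minimax exponent. For $d\ge3$ there are exactly three exponents, which belong to two layers, three layers, and four or more layers. The grid is polynomially suboptimal for $d\ge2$.

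Several questions remain open. For $p<d$ our logarithmic factors grow with the depth and are not claimed to be sharp. We have not determined the $L^p$ rate of deep networks for $d=2$ and $p<2$, and our upper bounds do not cover networks for which only the spectral norms are bounded. Finally, our lower bounds concern the worst target or the worst admissible interpolant. For a fixed band-limited target, the particular network selected by a training algorithm may converge faster.

\begin{thebibliography}{99}

\bibitem{Giryes} R.~Giryes, ``A function space analysis of finite neural networks with insights from sampling theory,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 2022, arXiv:2004.06989.

\bibitem{Savarese} P.~Savarese, I.~Evron, D.~Soudry, and N.~Srebro, ``How do infinite width bounded norm networks look in function space?'' in \emph{COLT}, 2019.

\bibitem{Ongie} G.~Ongie, R.~Willett, D.~Soudry, and N.~Srebro, ``A function space view of bounded norm infinite width ReLU nets: The multivariate case,'' in \emph{ICLR}, 2020.

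\bibitem{Bach} F.~Bach, ``Breaking the curse of dimensionality with convex neural networks,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2017.

\bibitem{SiegelXu} J.~W. Siegel and J.~Xu, ``Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks,'' \emph{Found. Comput. Math.}, vol.~24, 2024.

\bibitem{Binev} P.~Binev, A.~Bonito, R.~DeVore, and G.~Petrova, ``Optimal learning,'' arXiv:2203.15994, 2022.

\bibitem{Voigtlaender} F.~Voigtlaender, ``$L^p$ sampling numbers for the Fourier-analytic Barron space,'' arXiv:2208.07605, 2022.

\bibitem{LiShiZhou} W.~Li, L.~Shi, and H.~Zhou, ``Minimum-norm interpolation in weighted variation spaces: Direct and inverse problems,'' arXiv:2611.01105, 2026.

\bibitem{Neyshabur} B.~Neyshabur, R.~Tomioka, and N.~Srebro, ``Norm-based capacity control in neural networks,'' in \emph{COLT}, 2015.

\bibitem{Golowich} N.~Golowich, A.~Rakhlin, and O.~Shamir, ``Size-independent sample complexity of neural networks,'' in \emph{COLT}, 2018.

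\bibitem{Srebro} N.~Srebro, K.~Sridharan, and A.~Tewari, ``Smoothness, low noise and fast rates,'' in \emph{NIPS}, 2010.

\bibitem{OngieParhi} G.~Ongie and R.~Parhi, ``Representation costs in data science: Foundations and the quasi-Banach spaces of deep neural networks,'' arXiv:2606.14954, 2026.

\bibitem{Nakhleh} J.~Nakhleh and R.~D. Nowak, ``Deep neural variation spaces: A unifying perspective on depth and complexity,'' arXiv:2607.05546, 2026.

\bibitem{Parkinson} S.~Parkinson, G.~Ongie, R.~Willett, O.~Shamir, and N.~Srebro, ``Depth separation in norm-bounded infinite-width neural networks,'' arXiv:2402.08808, 2024.

\bibitem{Grohs} P.~Grohs and F.~Voigtlaender, ``Proof of the theory-to-practice gap in deep learning via sampling complexity bounds for neural network approximation spaces,'' arXiv:2104.02746, 2021.

\bibitem{Bonito} A.~Bonito, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and J.~W. Siegel, ``Sampling and reconstruction of convex functions,'' arXiv:2606.04190, 2026.

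\bibitem{Krieg} D.~Krieg and M.~Sonnleitner, ``Random points are optimal for the approximation of Sobolev functions,'' arXiv:2009.11275, 2020.

\bibitem{Zhang} L.~Zhang, G.~Naitzat, and L.-H. Lim, ``Tropical geometry of deep neural networks,'' in \emph{ICML}, 2018.

\bibitem{BaranyLarman} I.~B\'ar\'any and D.~G. Larman, ``Convex bodies, economic cap coverings, random polytopes,'' \emph{Mathematika}, vol.~35, 1988.

\bibitem{Arya} S.~Arya, G.~D. da~Fonseca, and D.~M. Mount, ``Polytope approximation and the Mahler volume,'' in \emph{SODA}, 2012.

\bibitem{Dudley} R.~M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{J. Approx. Theory}, vol.~10, 1974.

\bibitem{Pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{Carl} B.~Carl, I.~Kyrezi, and A.~Pajor, ``Metric entropy of convex hulls in Banach spaces,'' \emph{J. London Math. Soc.}, vol.~60, 1999.

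\bibitem{Matousek} J.~Matou\v{s}ek, ``Improved upper bounds for approximation by zonotopes,'' \emph{Acta Math.}, vol.~177, 1996.

\bibitem{HausslerWelzl} D.~Haussler and E.~Welzl, ``$\varepsilon$-nets and simplex range queries,'' \emph{Discrete Comput. Geom.}, vol.~2, 1987.

\end{thebibliography}

\end{document}
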